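\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{\textbf{A One-Column Proof that Random Matrices are Democratic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \emph{compressive sensing} (CS), a sparse signal is recovered from a few linear measurements. A measurement matrix is \emph{democratic} if it still preserves the lengths of sparse signals, up to a small distortion, after an adversary has erased some of its rows. Davenport, Laska, Boufounos, and Baraniuk showed that Gaussian matrices have this property. This note gives a short, self-contained proof of their theorem, with better constants. Averaging over one random vector reduces the problem to two numbers attached to a single column of a submatrix: its squared length and its squared distance from the span of the other columns. Both are scaled chi-square variables, and Markov's inequality finishes the proof. No covering argument, concentration inequality, or Gaussian comparison theorem is needed.
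\end{abstract}

\section{Introduction}

A \emph{compressive sensing} (CS) system observes a signal $\bx\in\R^N$ through the measurements
\[
\by=\bPhi\bx,
\]
where $\bPhi$ is an $M\times N$ matrix and $M\le N$~\cite{CT,Donoho}. If $\bx$ is $K$-sparse, i.e., at most $K$ of its entries are nonzero, then on the order of $K\log(N/K)$ random measurements determine it. In practice some measurements are lost, and the losses may depend on the data, as when a quantizer saturates~\cite{LBDB}. One therefore wants a guarantee that holds for \emph{every} sufficiently large set of surviving measurements.

Such guarantees are usually phrased through the \emph{restricted isometry property} (RIP) of Cand\`es and Tao~\cite{CT}.

\begin{definition}
The RIP of order $K$ with constant $\delta$ holds for $\bPhi$ when every $K$-sparse $\bx$ obeys
\[
(1-\delta)\|\bx\|_2^2\le\|\bPhi\bx\|_2^2\le(1+\delta)\|\bx\|_2^2 .
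\]
\end{definition}

We write $\bPhi^\Gamma$ for the submatrix with row set $\Gamma$, and $\bPhi^\Gamma_T$ for the submatrix with row set $\Gamma$ and column set $T$. The spectral norm is $\|\cdot\|$, and logarithms are natural. The next definition comes from~\cite{DLBB,LBDB}.

\begin{definition}
A matrix $\bPhi$ is $(\widetilde M,K,\delta)$-democratic when each submatrix $\bPhi^\Gamma$ with at least $\widetilde M$ rows has the RIP of order $K$ with constant $\delta$.
\end{definition}

Davenport, Laska, Boufounos, and Baraniuk~\cite{DLBB} proved that Gaussian matrices are democratic. They first establish the RIP for the augmented matrix $[\bI~\bPhi]$ and then show that it survives a projection, a step later sharpened by Chang and Wu~\cite{CW}. A more direct route is a union bound over submatrices, as used by Cand\`es and Tao for sets of columns~\cite{CT} and by Fickus and Mixon for erasure patterns~\cite{FM}. On that route the difficulty lies in bounding the extreme singular values of one Gaussian submatrix. This is usually done by quoting the bounds of Davidson and Szarek~\cite{DS}, or by combining a concentration inequality with a net of the sphere~\cite{BDDW}.

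We keep the union bound and replace the difficult step by a short computation. Its ingredients have precedents. Dixon~\cite{Dixon} estimated extreme eigenvalues with a random test vector. Sankar, Spielman, and Teng~\cite{SST} bounded the inverse of a Gaussian matrix by using such a vector together with the distance from one row to the span of the others. Barvinok~\cite{Barvinok} bounded maxima by high moments, and Harrow~\cite[Sec.~3]{Harrow} used high moments in place of nets in quantum information theory. Lemma~\ref{lem:entry} below is an elementary case of that principle. Our contribution is to apply it to both a Gram matrix and its inverse, which yields the two sides of the RIP and the whole theorem of~\cite{DLBB}.

Section~\ref{sec:main} states the theorem and reduces it to one submatrix. Section~\ref{sec:disc} compares the proof with earlier ones and examines the range of parameters. Section~\ref{sec:thms} proves the submatrix estimate and also treats sub-Gaussian entries.

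\section{Gaussian matrices are democratic}
\label{sec:main}

The last sentence of the following statement is Theorem~1 of~\cite{DLBB}. We make explicit the CS convention $M\le N$, which is tacit there and cannot simply be dropped (see Section~\ref{sec:range}).

\begin{theorem}\label{thm:main}
Let $\bPhi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/M)$ entries. Fix $1\le K<\widetilde M\le M$ and $\delta\in(0,1)$, and put $D=M-\widetilde M$. Assume that $M\le N$, or merely that $K+D\le(N+M)/2$. If
\[
M=C_1(K+D)\log\left(\frac{N+M}{K+D}\right),
\]
then $\bPhi$ is $(\widetilde M,K,\delta)$-democratic with probability at least $1-2e^{-cM}$, where $c=\delta^2/16-5/C_1$. In particular, $\bPhi$ is $(\widetilde M,K,\delta/(1-\delta))$-democratic with probability exceeding $1-3e^{-C_2M}$, where $C_2=(\delta/8)^2-\log(42e/\delta)/C_1$.
\end{theorem}

\begin{proof}
Put $S=K+D$ and $r=(N+M)/S\ge2$, so that $r^S=e^{M/C_1}$. For the first claim we may assume $c>0$. Then $C_1>80/\delta^2$, and so $S=M/(C_1\log r)\le\delta M/8$.

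Let $Q$ be the number of ways to choose at most $S$ objects from $N+M$. The binomial theorem gives $Qr^{-S}\le(1+1/r)^{N+M}\le e^S$, that is,
\begin{equation}\label{eq:count}
Q\le(er)^S .
\end{equation}

If $\bPhi$ is not $(\widetilde M,K,\delta)$-democratic, then for some $\Gamma$ and $T$ with $|\Gamma|\ge M-D$ and $1\le|T|\le K$, the Gram matrix $(\bPhi^\Gamma_T)^\top\bPhi^\Gamma_T$ has an eigenvalue outside $[1-\delta,1+\delta]$. A pair $(\Gamma,T)$ is specified by its erased rows and its selected columns, so there are at most $Q$ pairs. By Theorem~\ref{thm:block} below, each pair fails with probability at most
\[
2\binom{M+|T|}{|T|}e^{-\delta^2M/16}\le2Qe^{-\delta^2M/16}.
\]
Since $e^2<8\le r^3$, the probability that some pair fails is at most
\[
2Q^2e^{-\delta^2M/16}\le2r^{5S}e^{-\delta^2M/16}=2e^{-cM}.
\]
The second claim is trivial if $C_2\le0$. Otherwise it follows from $c\ge4C_2>C_2$ and $\delta<\delta/(1-\delta)$.
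\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Comparison with earlier proofs}

The proof in~\cite{DLBB} rests on four auxiliary results: a concentration inequality for $[\bI~\bPhi]$, a covering argument that upgrades it to the RIP, a bound on inner products, and an RIP for projected matrices. The direct union bound avoids the augmented matrix and the last two results, but it must still control infinitely many vectors on each support. With nets, this takes a tail bound for one vector, a bound on the size of a net, and an approximation argument that passes from the net to the sphere. With~\cite{DS}, it takes the Slepian--Gordon comparison inequalities and Gaussian concentration of measure. Here the passage from one vector to all vectors is the inequality $\bg^\top\bH\bg\ge\|\bH\|\langle\bg,\bv\rangle^2$, where $\bv$ is a top unit eigenvector of a positive semidefinite matrix $\bH$. Every expectation that we then need is an explicit product.

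The shorter argument also gives a stronger conclusion than~\cite{DLBB}. The isometry constant drops from $\delta/(1-\delta)$ to $\delta$, and the exponent is at least $4C_2$. The exponent is positive once $C_1>80/\delta^2$, whereas $C_2>0$ requires $C_1>64\log(42e/\delta)/\delta^2$.

Other work addresses larger numbers of erasures. Voroninski and Xu~\cite{VX} allow half of the rows to be erased, at the price of a large distortion. Han and Xu~\cite{HX} use order statistics and Gaussian concentration to find the optimal order of the erasure ratio for small $\delta$. We do not recover these refinements.

\subsection{The range of parameters}
\label{sec:range}

Theorem~\ref{thm:main} assumes that $r=(N+M)/(K+D)$ is at least $2$. This holds whenever $M\le N$, because $K+D<M$. It also holds in every case that the argument of~\cite{DLBB} covers. That argument uses $\log(ar)\le\log a\,\log r$ with $a=42e/\delta$, which is equivalent to $(\log a-1)(\log r-1)\ge1$ and so forces $r>e$.

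With no restriction on $r$, the statement would be false. Take $N=K=1$, $\widetilde M=2$, and $\delta=1/4$, and let $M$ grow. Then $M/C_1=(M-1)\log\frac{M+1}{M-1}\le2$, so $C_2M\to\infty$ and the claimed probability tends to $1$. However, democracy with constant $\delta/(1-\delta)=1/3$ requires the entries of $\bPhi$ to satisfy $\phi_{11}^2+\phi_{21}^2\ge2/3$. By Markov's inequality this has probability at most $3/M$.

The example is typical of the excluded cases. If $K\le N$, $r<2$, and $C_2>0$, then $\log r\ge(r-1)\log2$ gives $M\ge C_1\widetilde M\log2>200\widetilde M/\delta^2$. A column restricted to $\widetilde M$ rows then has expected squared length below $\delta^2/200$, far from the value $1$ that an isometry requires.

\section{Supporting theorems}
\label{sec:thms}

It remains to prove the estimate for one submatrix. A chi-square variable $X_n$ with $n$ degrees of freedom has density proportional to $x^{n/2-1}e^{-x/2}$ on $x>0$. Integration by parts gives $\E X_n^{s+1}=(n+2s)\E X_n^s$ when $n+2s>0$. Hence, for each integer $p\ge1$,
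\begin{equation}\label{eq:chi}
\E X_n^p=\prod_{j=0}^{p-1}(n+2j),
\qquad
\E X_n^{-p}=\prod_{j=0}^{p-1}\frac1{n-2-2j},
\end{equation}
the latter provided that $n>2p$.

We first show that the norm of a rotationally invariant positive semidefinite matrix is controlled by one of its entries.

\begin{lemma}\label{lem:entry}
Let $\bH$ be a random positive semidefinite $k\times k$ matrix such that $\bU^\top\bH\bU$ has the same distribution as $\bH$ for every orthogonal $\bU$. Then, for each integer $p\ge1$,
\[
\E\|\bH\|^p\le\binom{p+k}{k}\,\E\left[(\bH_{11})^p\right].
\]
\end{lemma}

\begin{proof}
Let $\bg\sim\mathcal N(0,\bI_k)$ be independent of $\bH$. Given $\bH$, with top unit eigenvector $\bv$, we have $\bg^\top\bH\bg\ge\|\bH\|\langle\bg,\bv\rangle^2$, and $\langle\bg,\bv\rangle^2$ is distributed as $X_1$. Given $\bg$, invariance shows that $\bg^\top\bH\bg$ is distributed as $\|\bg\|_2^2\,\bH_{11}$. Therefore
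\[
\E\|\bH\|^p\cdot\E X_1^p\;\le\;\E\left[(\bg^\top\bH\bg)^p\right]\;=\;\E X_k^p\cdot\E\left[(\bH_{11})^p\right].
\]
Finally, by (\ref{eq:chi}),
\[
\frac{\E X_k^p}{\E X_1^p}=\prod_{j=0}^{p-1}\left(1+\frac{k-1}{1+2j}\right)\le\prod_{j=0}^{p-1}\left(1+\frac{k}{1+j}\right)=\binom{p+k}{k}. \qedhere
\]
\end{proof}

We now apply the lemma to a Gram matrix and to its inverse. The distributions of their diagonal entries are classical~\cite[Sec.~3.2]{Muirhead}, and we rederive them in the proof.

\begin{theorem}\label{thm:block}
Let $\delta\in(0,1)$, and let $\bG$ be an $m\times k$ matrix with independent $\mathcal N(0,1/M)$ entries, where $m\le M$, $k\ge1$, and $(M-m)+k\le\delta M/8$. Then $\bW=\bG^\top\bG$ has an eigenvalue outside $[1-\delta,1+\delta]$ with probability at most
\[
2\binom{M+k}{k}e^{-\delta^2M/16}.
\]
\end{theorem}

\begin{proof}
Since $m>k$, the matrix $\bW$ is almost surely invertible. Since $\bG\bU$ is distributed as $\bG$ for every orthogonal $\bU$, Lemma~\ref{lem:entry} applies to both $\bW$ and $\bW^{-1}$.

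The entry $\bW_{11}$ is the squared length of the first column of $\bG$, so it is distributed as $X_m/M$. By the Schur complement formula, $1/(\bW^{-1})_{11}$ is the squared distance from that column to the span of the other columns. This span has dimension $k-1$ and is independent of the first column, so the squared distance is distributed as $X_n/M$ with $n=m-k+1$.

Take $p=\lceil\delta M/4\rceil\le M$. For $0\le j<p$ we have $2j\le\delta M/2$. Using the hypothesis, which also gives $1\le\delta M/8$, we get
\[
m+2j\le(1+\delta/2)M,\qquad n-2-2j=m-k-1-2j\ge(1-3\delta/4)M.
\]
In particular $n>2p$. Markov's inequality, Lemma~\ref{lem:entry}, and (\ref{eq:chi}) now give
\begin{align*}
\Prob\left(\|\bW\|>1+\delta\right)&\le\binom{M+k}{k}\left(\frac{1+\delta/2}{1+\delta}\right)^p,\\
\Prob\left(\|\bW^{-1}\|>\frac1{1-\delta}\right)&\le\binom{M+k}{k}\left(\frac{1-\delta}{1-3\delta/4}\right)^p.
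\end{align*}
Both ratios on the right are at most $1-\delta/4$, and $(1-\delta/4)^p\le e^{-\delta^2M/16}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\medskip

It is remarked in~\cite{DLBB} that democracy also holds, with other constants, for \emph{sub-Gaussian} matrices. A random test vector gives this extension too, although without rotational invariance we need a tail bound. Suppose that the entries of $\sqrt M\,\bPhi$ are independent copies of a variable $Z$ with $\E Z^2=1$ and $\E e^{tZ}\le e^{C^2t^2/2}$ for all $t\in\R$. By Bernstein's inequality~\cite[Prop.~5.16]{Vershynin}, there is a $\kappa>0$, depending only on $C$, such that
\begin{equation}\label{eq:bern}
\Prob\left(\left|\|\bPhi^\Gamma\bx\|_2^2-\frac{|\Gamma|}{M}\right|>\eta\right)\le2e^{-\kappa\eta^2M}
\end{equation}
for each fixed $\Gamma$, unit vector $\bx$, and $\eta\in(0,1)$. The proof below turns the volume comparison behind the usual net bound into an average; see~\cite{Oliveira} for a related use of averaging.

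\begin{theorem}\label{thm:subg}
Let $\bPhi$ be sub-Gaussian as above, let $1\le K<\widetilde M\le M$ and $\delta\in(0,1)$, and suppose that $D=M-\widetilde M\le\delta M/4$. Then $\bPhi$ is $(\widetilde M,K,\delta)$-democratic with probability at least
\[
1-2\left(8e\,\frac{N+M}{K+D}\right)^{K+D}e^{-\kappa\delta^2M/16}.
\]
\end{theorem}

\begin{proof}
Fix a pair $(\Gamma,T)$ as in the proof of Theorem~\ref{thm:main}, and put $\bB=(\bPhi^\Gamma_T)^\top\bPhi^\Gamma_T-\bI$. Draw $\bx$ uniformly from the unit ball of $\R^{|T|}$, independently of $\bPhi$. Conditioning on $\bx$ and using (\ref{eq:bern}) with $\eta=\delta/4$ gives
\[
\Prob\left(|\bx^\top\bB\bx|>\delta/2\right)\le2e^{-\kappa\delta^2M/16}.
\]
Now condition on $\bB$, and let $\bv$ be a unit eigenvector for an eigenvalue of largest modulus. With probability $8^{-|T|}$, the point $\bx$ lies within $1/8$ of $7\bv/8$. In that case $\bx=\alpha\bv+\bw$ with $\alpha\ge3/4$, $\bw\perp\bv$, and $\|\bw\|_2\le1/8$, so
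\[
|\bx^\top\bB\bx|\ge\left(\alpha^2-\|\bw\|_2^2\right)\|\bB\|\ge\|\bB\|/2 .
\]
Hence $8^{-K}\,\Prob(\|\bB\|>\delta)\le2e^{-\kappa\delta^2M/16}$. Summing over the pairs with (\ref{eq:count}), which needs only $r\ge1$, proves the theorem.
\end{proof}

\footnotesize
\begin{thebibliography}{99}

\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, no.~12, pp.~4203--4215, 2005.

\bibitem{Donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.

\bibitem{LBDB} J.~N. Laska, P.~T. Boufounos, M.~A. Davenport, and R.~G. Baraniuk, ``Democracy in action: Quantization, saturation, and compressive sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~31, 2011.

\bibitem{DLBB} M.~A. Davenport, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk, ``A simple proof that random matrices are democratic,'' Rice University Tech. Rep. TREE0906, arXiv:0911.0736, 2009.

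\bibitem{CW} L.-H. Chang and J.-Y. Wu, ``Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach,'' arXiv:1202.1144, 2012.

\bibitem{FM} M.~Fickus and D.~G. Mixon, ``Numerically erasure-robust frames,'' arXiv:1202.4525, 2012.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, North-Holland, 2001.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

\bibitem{Dixon} J.~D. Dixon, ``Estimating extremal eigenvalues and condition numbers of matrices,'' \emph{SIAM J. Numer. Anal.}, vol.~20, 1983.

\bibitem{SST} A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, 2006; arXiv:cs/0310022.

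\bibitem{Barvinok} A.~Barvinok, ``Estimating maximum by moments for functions on orbits,'' arXiv:math/0201020, 2002.

\bibitem{Harrow} A.~W. Harrow, ``The church of the symmetric subspace,'' arXiv:1308.6595, 2013.

\bibitem{VX} V.~Voroninski and Z.~Xu, ``A strong restricted isometry property, with an application to phaseless compressed sensing,'' arXiv:1404.3811, 2014.

\bibitem{HX} B.~Han and Z.~Xu, ``Robustness properties of dimensionality reduction with Gaussian random matrices,'' arXiv:1501.01695, 2015.

\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{Vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.

\bibitem{Oliveira} R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probab. Theory Related Fields}, vol.~166, 2016.

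\end{thebibliography}

\end{document}
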